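# BREGMAN NONEXPANSIVE LINEAR OPERATORS AND SIMILARITY TO CONTRACTIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a bounded linear operator on a Hilbert space which is nonexpansive for a Bregman distance $D_f$ must be a contraction for some equivalent inner product. This is so if, near the origin, $D_f(y,x)$ lies between two positive multiples of $\|y-x\|^2$. We prove that neither bound can be relaxed by a factor which degenerates as $\|y-x\|\to0$, however slowly. In the counterexamples $f$ is the square of an equivalent uniformly convex and uniformly smooth norm, and the operator is not even polynomially bounded. In the other direction, Pisier's polynomially bounded operator is not $D_f$-nonexpansive for any continuous convex $f$ which is totally convex at the origin.

**2020 Mathematics Subject Classification:** 46B03, 47A20, 47H09, 52A41.

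**Keywords:** Bregman distance, total convexity, inverse strongly-monotone operator, similarity to a contraction, polynomially bounded operator.

## 1 Introduction

Let $X$ be a complex Hilbert space and let $f:X\to\mathbb R$ be continuous and convex. Convexity and derivatives always refer to the underlying real space. If $f^\circ(x,h)$ is the right derivative of $f$ at $x$ in the direction $h$, the *Bregman distance* [3] is

$$D_f(y,x)=f(y)-f(x)-f^\circ(x,y-x).$$

Put $\nu_f(x,s)=\inf\{D_f(y,x):\|y-x\|=s\}$. The function $f$ is *totally convex at* $x$ if $\nu_f(x,s)>0$ for all $s>0$. It is *totally convex on bounded sets* if, for each $s>0$, the function $\nu_f(\cdot,s)$ is bounded away from zero on bounded sets.

Butnariu and Resmerita [4, Section 5] approach an equation $Ax=0$ by iterating the map $T=f^{*\prime}\circ(f'-\alpha A)$, followed by a Bregman projection. They assume that $f$ is totally convex on bounded sets, that $f$ and its conjugate $f^*$ are everywhere finite and Gâteaux differentiable, and that $f'$ is uniformly continuous on bounded sets. We call such functions *admissible*. In their terminology, $A$ is inverse strongly-monotone on $X$ relative to $f$ if, for some $\alpha>0$,

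$$D_f(Ty,Tx)\le D_f(y,x),\qquad \forall x,y\in X. \tag{1}$$

A map satisfying (1) will be called *$D_f$-nonexpansive*. When $f$ is admissible, every such map arises in this way, with $\alpha=1$ and $A=f'-f'\circ T$.

The function $f$ is a free parameter of the method, and choosing a quadratic $f$ amounts to changing the inner product. We ask whether the remaining freedom matters when the iteration map is linear:

*Is a bounded linear operator which is $D_f$-nonexpansive for an admissible $f$ necessarily similar to a contraction?*

Such an operator is power bounded (Proposition 2.1), so the answer is affirmative in finite dimensions. In infinite dimensions the question belongs with the similarity problems of Sz.-Nagy and Halmos. An operator similar to a contraction is *polynomially bounded*: $\|p(T)\|\le K\max_{|z|=1}|p(z)|$ for some $K$ and all polynomials $p$. Foguel [7] found a power bounded operator which is not similar to a contraction, and Lebow [10] showed that it is not polynomially bounded. Pisier [12] found a polynomially bounded operator which is not similar to a contraction.

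These examples do not settle our question. Each is a contraction for the equivalent norm $\sup_n\|T^nx\|$, but (1) requires $f-f\circ T$ to be convex, and not merely nonnegative. When $f$ is the square of a norm, this says that $(f-f\circ T)^{1/2}$ is a seminorm. Jana, Pal and Roy [8] use that condition to characterize the strict contractions of a given Banach space which have isometric dilations in their sense. We know of no earlier study of the situation in which $T$ is given and $f$ may be chosen.

Our results are the following. Theorem 2.2 gives an affirmative answer if there are $c,C>0$ with

$$c\|y-x\|^2\le D_f(y,x)\le C\|y-x\|^2 \tag{2}$$

near the origin. The main result, Theorem 6.1, shows that both halves of (2) are sharp. Let $\eta(s)$ tend monotonically to zero, as slowly as one wishes, when $s\to0$. If $c$ is replaced by $c\,\eta(\|y-x\|)$, or $C$ by $C/\eta(\|y-x\|)$, then $T$ can fail to be polynomially bounded, with $f$ admissible. Thus neither strong convexity nor a Lipschitz derivative suffices by itself. Theorem 2.3 shows that Pisier's operator is not $D_f$-nonexpansive for any admissible $f$. Hence the operators considered here form a class which lies strictly between those similar to contractions and the power bounded ones, and which is not comparable with the polynomially bounded ones.

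The two counterexamples are constructed in Sections 3–5. Their triangular form goes back to [7]. The triangular array of weights and the test vectors follow the pattern of the counterexample to the vector Carleson embedding theorem in [11]. The additional ingredient is a modulation by polynomials with small coefficients. It preserves the failure of polynomial boundedness while allowing a nonquadratic convex function to be summed along orbits.

Throughout, *operator* means bounded linear operator, $\ell_2$ is indexed by $\{0,1,\dots\}$, $\delta_n$ is the $n$-th unit vector and $S$ is the forward shift.

## 2 Linear $D_f$-Nonexpansive Operators

**2.1** It is convenient to work with the second difference

$$\Delta_f(x,h)=f(x+h)+f(x-h)-2f(x).$$

Since $f(x)-f(x-h)\le f^\circ(x,h)\le 2[f(x+h/2)-f(x)]$, one has

$$\Delta_f\Big(\frac{x+y}2,\frac{y-x}2\Big)\le D_f(y,x)\le\Delta_f(x,y-x). \tag{3}$$

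**Proposition.** *Let $f$ be continuous and convex. An operator $T$ is $D_f$-nonexpansive if and only if $f-f\circ T$ is convex. In this case $F(x)=\Delta_f(0,x)$ and $G=F-F\circ T$ are even, convex and nonnegative, and*

$$F(x)\ge2\nu_f(0,\|x\|),\qquad \sum_{t\ge0}G(T^tx)\le F(x). \tag{4}$$

*If, in addition, $f$ is totally convex at $0$, then $T$ is power bounded.*

**Proof:** With $g=f-f\circ T$, condition (1) reads $g(y)\ge g(x)+g^\circ(x,y-x)$. This holds if $g$ is convex. Conversely, on each line $g$ is continuous and has a derivative outside a countable set. If it lies above its tangents at those points, it is their supremum, and so it is convex.

Now $G(x)=\Delta_g(0,x)$, which gives the properties of $G$. The first inequality in (4) follows from $f^\circ(0,x)+f^\circ(0,-x)\ge0$, and the second by telescoping. Finally, $F\circ T^t\le F$, the function $F$ is bounded near $0$, and $F(x)\ge2\nu_f(0,1)\|x\|$ for $\|x\|\ge1$. This proves the last assertion. $\square$

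**2.2** The next proof adapts the Gaussian comparison underlying Kwapień's characterization of Hilbert spaces [9].

**Theorem.** *If a continuous convex function $f$ satisfies (2) in a neighborhood of $0$, then every $D_f$-nonexpansive operator is similar to a contraction.*

**Proof:** By (2) and (3), $c\|h\|^2\le\Delta_f(x,h)\le4C\|h\|^2$ for small $x,h$. Let $\varphi(x)$ be the limit of $n^2F(x/n)$ along a free ultrafilter. Then $\varphi$ is finite, even and convex, $\varphi(0)=0$, $\varphi\circ T\le\varphi$, and

$$2c\|h\|^2\le\Delta_\varphi(x,h)\le8C\|h\|^2,\qquad\forall x,h\in X.$$

Regard $X$ as a real space, and let $W,A,B$ denote positive operators of finite rank. Put $\Phi(W)=\mathbb E\varphi(\xi_W)$, where $\xi_W$ is a centered Gaussian vector with covariance $W$. For independent $\xi_W,\xi_A$,

$$\Phi(W+A)-\Phi(W)=\tfrac12\mathbb E\Delta_\varphi(\xi_W,\xi_A)\in[c\operatorname{tr}A,\ 4C\operatorname{tr}A].$$

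Also $\Phi(TWT^*)\le\Phi(W)$. Hence $W+A=TWT^*+B$ implies $c\operatorname{tr}A\le4C\operatorname{tr}B$. It follows that

$$\pi(Z)=\inf\{4C\operatorname{tr}B-c\operatorname{tr}A:\ Z=B-A+TWT^*-W\}$$

is a finite sublinear functional on the self-adjoint operators of finite rank. Choose a linear functional $\Lambda\le\pi$. The quadratic form $Q(x)=\Lambda(x\otimes x)$ satisfies $c\|x\|^2\le Q(x)\le4C\|x\|^2$ and $Q\circ T\le Q$. Thus $T$ is a contraction for the complex Hilbertian norm $(Q(x)+Q(ix))^{1/2}$. $\square$

**2.3** Let $C_1,C_2,\dots$ be operators on a nonzero Hilbert space $H$ such that $C_jC_k+C_kC_j=0$ and $C_jC_k^*+C_k^*C_j=\delta_{jk}I$. Let $\Gamma$ be the Hankel matrix with $\Gamma_{ij}=2^{-k}C_k$ if $i+j+1=2^k$, $k\ge1$, and zero entries elsewhere. Pisier proved that

$$P(u,v)=(S^*u+\Gamma v,\ Sv)$$

is a polynomially bounded operator on $\ell_2(H)\oplus\ell_2(H)$ (cf. [12, Theorem 1.1 and (1.12)]).

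**Theorem.** *The operator $P$ is not $D_f$-nonexpansive for any continuous convex $f$ which is totally convex at $0$.*

**Proof:** Suppose that it is. Take $F,G$ from Proposition 2.1 and $\rho>0$ such that $F\le1$ on the closed ball of radius $\rho$. Since $S^*\Gamma=\Gamma S$, one has $P^t(0,v)=(t\Gamma S^{t-1}v,S^tv)$. Hence, for a unit vector $w\in H$,

$$P^{2^k}(0,\delta_0w)=(\delta_0C_kw,0)+r_k(w),\qquad r_k(w)=\Big(\sum_{j>k}2^{k-j}\delta_{2^j-2^k}C_jw,\ \delta_{2^k}w\Big).$$

The remainders for different $k$ have disjoint supports, and $\|r_k(w)\|^2\le2$.

The operators $V_k=C_k+C_k^*$ are anticommuting self-adjoint unitaries, and the $Q_k=C_kC_k^*=C_kV_k$ are commuting projections. Moreover, $V_kQ_kV_k=I-Q_k$, and $V_j$ commutes with $Q_k$ for $j\ne k$. Fix $N\ge8$. Let $\Omega$ be the orbit of a unit joint eigenvector of $Q_1,\dots,Q_N$ under the finite group generated by $V_1,\dots,V_N$. For $y\in\Omega$ put

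$$K(y)=\{k\le N:Q_ky=y\},\qquad \Sigma(y)=\sum_{k=1}^NG\big(\rho P^{2^k}(0,\delta_0V_ky)\big).$$

The mean of $|K(y)|$ over $\Omega$ is $N/2$. Since each $V_k$ permutes $\Omega$, the mean of $\Sigma(y)$ is at most $1$, by (4). So some $y$ satisfies $|K(y)|-\frac N4\Sigma(y)\ge\frac N4$, and then $|K(y)|\ge N/4$ and $\Sigma(y)\le3$.

The average of the vectors $\rho P^{2^k}(0,\delta_0V_ky)$ over $k\in K(y)$ is $x+r$, where $x=\rho(\delta_0y,0)$ and $\|r\|\le\rho\sqrt{8/N}$. By convexity, $G(x+r)\le12/N$ and $G(-r)\le F(r)\le\sqrt{8/N}$. As $Px=0$,

$$2\nu_f(0,\rho/2)\le F(x/2)=G(x/2)\le\tfrac12\big(12/N+\sqrt{8/N}\big).$$

This is impossible for large $N$. $\square$

## 3 A System of Almost Unimodular Polynomials

**3.1** In what follows, *polynomial* means Laurent polynomial $w(z)=\sum\hat w(n)z^n$ on the unit circle, with coefficients in a Hilbert space. Its *support* is that of $\hat w$, and $\|w\|_r$ is its $L^r$ norm. For $v\in\ell_2$ and a finite interval $I$ of indices we write

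$$v_I(z)=\sum_{n\in I}v_nz^{-n}.$$

Thus the $t$-th coefficient of $wv_I$ is $\sum_{n\in I}\hat w(t+n)v_n$.

For an integer $\kappa\ne0$, define $\gamma_\kappa(e^{is})=e^{i\kappa s^2}$ for $|s|\le\pi$, and let

$$\gamma_{\kappa,N}(z)=\sum_{|n|<N}(1-|n|/N)\,\hat\gamma_\kappa(n)z^n$$

be its Fejér mean. Note that $\hat\gamma_\kappa$ is even.

**Lemma.** *One has $|\hat\gamma_\kappa(n)|\le|\kappa|^{-1/2}$ and $1-4\pi(|\kappa|/N)^{1/2}\le|\gamma_{\kappa,N}|\le1$.*

**Proof:** The first estimate follows from van der Corput's inequality $|\int e^{i\psi}|\le8(\inf|\psi''|)^{-1/2}$ (cf. [13, Chapter VIII]). The function $\gamma_\kappa$ has Lipschitz constant $2\pi|\kappa|$ for arc length, and the Fejér kernel is at most $\pi^2/(Ns^2)$. Hence $|\gamma_{\kappa,N}-\gamma_\kappa|\le2\pi|\kappa|\delta+2\pi/(N\delta)$ for every $\delta>0$. Take $\delta=(|\kappa|N)^{-1/2}$. $\square$

**3.2** We now fix the parameters of both constructions. Let $(\varepsilon_l)_{l\ge1}$ be any nonincreasing sequence of positive numbers. From here on, $c,C$ denote absolute positive constants which may change from line to line. In particular, they do not depend on $(\varepsilon_l)$.

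Choose $p_l\in[3/2,2)$ and $q_l\in(2,3]$ such that $|2^{2/r}-2|\le\varepsilon_l$ for $r=p_l,q_l$. Then choose positive integers $a_l,R_l,\lambda_l$, in this order, such that

$$4\pi\Big(\frac{2l}{a_l}\Big)^{1/2}\le4^{-l},\qquad 6a_lR_l^{2/q_l-1}+\frac{2^{R_l+1}}{\lambda_l}\le\frac1{l^2},\qquad (l+1)\lambda_l^{1/2-1/p_l}\le\frac1{l^2}. \tag{5}$$

Put $N_l=a_l\lambda_l$, so that $N_l\ge2^{R_l}$, and define

$$n_0=0,\quad M_1=1,\quad n_l=n_{l-1}+M_lN_l,\quad M_{l+1}=10M_ln_l.$$

Then $n_{l+1}\ge M_{l+1}\ge10n_l$. Let $I_l=\{l,\dots,2l\}$. For $k\in I_l$ put

$$\theta_{k,l}(z)=\gamma_{k\lambda_l,N_l}(z^{M_l}),\qquad \phi_k=z^{4n_k}\prod_{j:\,k\in I_j}\theta_{k,j},$$

and let $\chi_{k,l}$ be $\phi_k$ with the factor $\theta_{k,l}$ omitted. By Lemma 3.1 and (5), $1-4^{-l}\le|\theta_{k,l}|\le1$. Hence

$$2/3\le|\phi_k|\le1,\qquad \operatorname{supp}\phi_k\subseteq[3n_k,5n_k]. \tag{6}$$

Finally, let $\beta_m=1/((m+2)\log(m+2))$ for $m\ge0$. Then $\sum\beta_m=\infty$, while for every $i$

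$$\sum_{l,k:\ l\le i\le k}\beta_{k-l}^2\le b:=\sum_{m\ge0}(m+1)\beta_m^2<\infty. \tag{7}$$

**3.3** The following estimate will show that our convex functions are finite.

**Lemma.** *For each $l$, let $|\cdot|_l$ be a seminorm on the polynomials with coefficients in a Hilbert space $Z_l$, such that*

*(a) $|zw|_l=|w|_l$ and $|w|_l^2\le2\|w\|_2^2$;*

*(b) $|w+w'|_l^2\le|w|_l^2+|w'|_l^2$ whenever $w,w'$ have disjoint supports.*

*For $k\in I_l$, let $w_{k,l}$ be supported on the multiples of $M_l$ in $(-M_lN_l,M_lN_l)$, with $\|w_{k,l}\|_\infty^2\le2$ and $|w_{k,l}|_l^2\le2l^{-2}$. Then*

$$\sum_l\Big|\sum_{k\in I_l}\beta_{k-l}\,\chi_{k,l}\,w_{k,l}\,v_{[0,n_k]}\Big|_l^2\le C\|v\|^2,\qquad\forall v\in\ell_2 .$$

**Proof:** Let $s$ be a scalar polynomial. If one of $s,w$ is a polynomial in $z^M$ and the other has support of diameter less than $M$, then the translates of $w$ which make up $sw$ are disjointly supported. In that case (a) and (b) give $|sw|_l\le\|s\|_2|w|_l$.

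Let $s$ be the product of $v_{[0,n_{l-1}]}$ and the factors $\theta_{k,j}$ of $\chi_{k,l}$ with $j<l$. Its support has diameter at most $3n_{l-1}<M_l$, and $\|s\|_2\le\|v\|$. The support of $sw_{k,l}$ has diameter at most $3n_l<M_{l+1}$. The product of the factors with $j>l$ is a polynomial in $z^{M_{l+1}}$ of modulus at most $1$. Two applications of the first paragraph yield

$$|\chi_{k,l}w_{k,l}v_{[0,n_{l-1}]}|_l^2\le2l^{-2}\|v\|^2.$$

For the rest of $v$, (a) gives

$$|\chi_{k,l}w_{k,l}v_{(n_{l-1},n_k]}|_l^2\le4\sum_{i=l}^k\|v_{(n_{i-1},n_i]}\|_2^2.$$

For fixed $l$, the polynomials $\chi_{k,l}w_{k,l}v_{[0,n_k]}$ are supported in the disjoint intervals $[2n_k,5n_k]$. By (b) and (7), the sum in the statement is at most $(4b\sum l^{-2}+8b)\|v\|^2$. $\square$

**3.4** Polynomial boundedness will be excluded by the next criterion.

**Lemma.** *Let $T$ be an operator, $x$ a vector and $(y_J)_{J\ge1}$ a bounded sequence of vectors such that*

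$$\sum_{t\ge0}\langle T^tx,y_J\rangle z^t=J^{-1/2}\sum_{l=1}^J\sum_{k\in I_l}\beta_{k-l}\phi_k(z). \tag{8}$$

*Then $T$ is not polynomially bounded.*

**Proof:** Write the right-hand side as $P_J=\sum_kc_k\phi_k$ and let $d_J^2=\sum c_k^2$. For $J/2\le k\le J$ one has $c_k\ge J^{-1/2}\sum_{m\le J/4}\beta_m$, so $d_J\to\infty$. By (6), $\|P_J\|_2\ge2d_J/3$. The terms of

$$P_J^2=\sum_kc_k\phi_k\Big(c_k\phi_k+2\sum_{j<k}c_j\phi_j\Big)$$

are supported in the disjoint intervals $[3n_k,10n_k]$, so $\|P_J\|_4^4\le4d_J^4$. Hölder's inequality $\|P_J\|_2\le\|P_J\|_{1/2}^{1/7}\|P_J\|_4^{6/7}$ now gives $\|P_J\|_{1/2}\ge c\,d_J\to\infty$.

If $T$ were polynomially bounded, the Hahn–Banach theorem would provide measures $\mu_J$ on the circle, bounded in norm, with $\langle T^tx,y_J\rangle=\int\zeta^t\,d\mu_J$ for $t\ge0$. Then $P_J(z)=\int(1-\zeta z)^{-1}d\mu_J(\zeta)$ for $|z|<1$. By the Kolmogorov–Smirnov theorem (cf. [6, Chapters 3 and 4]), the $H^{1/2}$ quasinorm of such a Cauchy transform is at most $C\|\mu_J\|$. This is a contradiction. $\square$

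**3.5** We shall also use two classical inequalities. For $1<r\le2$ and $x,h\in L^r$,

$$2\|x\|^2+2(r-1)\|h\|^2\le\|x+h\|^2+\|x-h\|^2\le2^{2/r}(\|x\|^2+\|h\|^2), \tag{9}$$

and both are reversed for $2\le r<\infty$. The first is in [1]. The second follows from Clarkson's inequalities [5] and Hölder's inequality. They also hold in $\ell_r$-sums of Hilbert spaces, which embed isometrically in $L^r$ spaces.

## 4 A Function with Lipschitz Derivative

**4.1** In the first example a shift sends a signal into $R_l$ damped shifts whose lifetimes are widely different. If the signal is spread over a long time, all of them lose energy simultaneously. The $\ell_{q_l/2}$ norm of these losses is then much smaller than their sum.

We omit the index $l$ from the parameters when it is fixed. Put $m_j=m_{l,j}=2^jM$ for $1\le j\le R$, so that $M\le m_j\le MN\le n_l$. On $\mathbb R^R$ use the norm

$$[e]_l=\|e\|_{q/2}+l^{-2}\|e\|_1.$$

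For a scalar polynomial $\sigma$ and $t\in\mathbb Z$ define

$$e_j(t)=\frac1{m_j}\sum_{i\ge0}\Big(1-\frac1{m_j}\Big)^i|\hat\sigma(t-1-i+m_j)|^2,\qquad |\sigma|_l^2=\frac1R\sum_{t\in\mathbb Z}\big[(e_j(t))_j\big]_l .$$

**Lemma.** *The seminorms $|\cdot|_l$ and the polynomials $w_{k,l}=\theta_{k,l}$ satisfy the hypotheses of Lemma 3.3.*

**Proof:** Each $e_j(t)^{1/2}$ is a seminorm in $\sigma$, and hence so is $|\sigma|_l$. Translation invariance is clear, and $\sum_te_j(t)=\|\sigma\|_2^2$ gives the rest of (a). For disjointly supported polynomials the $e_j(t)$ add, which gives (b).

Let $\sigma=\theta_{k,l}$. The second term of $[\cdot]_l$ contributes at most $l^{-2}$ to $|\sigma|_l^2$. We estimate the contribution of the first. The coefficients of $\sigma$ have modulus at most $\lambda^{-1/2}$ and vanish off the multiples of $M$, so

$$e_j(t)\le\frac1{\lambda m_j}\cdot\frac1{1-(1-1/m_j)^M}\le\frac2{\lambda M}.$$

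For $t\le-2MN$ one has $e_j(t)=0$. The indices $-2MN<t\le MN$ contribute at most $6aR^{2/q-1}$. For $t\ge MN$ one has $e_j(t+1)=(1-1/m_j)e_j(t)$. Hence $\sum_{t>MN}e_j(t)\le2^{R+1}/\lambda$ for each $j$, and these indices contribute at most $2^{R+1}/\lambda$. By (5), $|\sigma|_l^2\le2l^{-2}$. $\square$

**4.2** Given $v\in\ell_2$, the signal sent to level $l$ is the polynomial $\sigma_l$ with

$$\hat\sigma_l(t)=\sum_{k\in I_l}\beta_{k-l}\sum_{n\ge0}\hat\phi_k(t+n)v_n\quad(t\ge M_l),\qquad\hat\sigma_l(t)=0\quad(t<M_l).$$

Write $\sigma_l=\sigma_l'+\sigma_l''$, where $\sigma_l'=\sum_{k\in I_l}\beta_{k-l}\phi_kv_{[0,n_k]}$. Note that $\sigma_l'$ is supported in $[2n_l,\infty)$.

**Lemma.** *One has $\sum_l\|\sigma_l''\|_2^2\le b\|v\|^2$ and $\sum_l|\sigma_l|_l^2\le C\|v\|^2$.*

**Proof:** Let $\rho_k=\phi_kv_{(n_k,5n_k]}$. Then $\sum_k\|\rho_k\|_2^2\le\|v\|^2$, and $\hat\rho_k(t)=0$ for $t\ge4n_k$. The polynomial $\sigma_l''$ is the part of $\sum_{k\in I_l}\beta_{k-l}\rho_k$ with exponents at least $M_l$.

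Fix $t\ge1$ and let $i$ be the largest index with $M_i\le t$. Only levels $l\le i$ have $\hat\sigma_l''(t)\ne0$. Since $t\ge10n_{i-1}$, only indices $k\ge i$ have $\hat\rho_k(t)\ne0$. By the Cauchy–Schwarz inequality and (7),

$$\sum_l|\hat\sigma_l''(t)|^2\le b\sum_k|\hat\rho_k(t)|^2.$$

Summing over $t$ proves the first estimate. The second follows from it and Lemmas 3.3 and 4.1. $\square$

**4.3** We can now construct the first operator.

**Proposition.** *There are an operator $T$ on a separable Hilbert space, not polynomially bounded, and the square $f$ of a norm, such that $c\|x\|^2\le f(x)\le C\|x\|^2$, the function $f-f\circ T$ is convex, and*

$$L^{-2}f(h)-\varepsilon_Lf(x)\le\Delta_f(x,h)\le4f(h) \tag{10}$$

*for all $x,h$ and all integers $L\ge1$.*

**Proof:** Let $X$ be the Hilbert sum of copies of $\ell_2$ whose elements are $x=(u,v)$, with $u=(u_{l,j})_{l\ge1,\,1\le j\le R_l}$. Define $T(u,v)=(u',Sv)$, where

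$$u'_{l,j}=(1-1/m_{l,j})^{1/2}Su_{l,j}+R_l^{-1/2}\hat\sigma_l(m_{l,j})\,\delta_0 .$$

Since $m_{l,j}\le n_l$, only $\sigma_l''$ enters this formula, so $T$ is bounded by Lemma 4.2. Replacing $v$ by $Sv$ replaces $\hat\sigma_l(t)$ by $\hat\sigma_l(t+1)$ for $t\ge M_l$. Hence the $i$-th coordinate of the block $(l,j)$ of $T^t(0,v)$ is

$$R^{-1/2}(1-1/m_j)^{i/2}\,\hat\sigma_l(t-1-i+m_j) \tag{11}$$

for $i<t$, and is zero for $i\ge t$. Put

$$g_l(x)=\big[(\|u_{l,j}\|^2/m_{l,j})_j\big]_l,\qquad f_l=\sum_{t\ge0}g_l\circ T^t,\qquad f(x)=\|v\|^2+\sum_lf_l(x).$$

By (11), $f_l(0,v)\le|\sigma_l|_l^2$, so $\sum_lf_l(0,v)\le C\|v\|^2$. Next,

$$\tfrac18\sum_j\|u_{l,j}\|^2\le f_l(u,0)\le2\sum_j\|u_{l,j}\|^2.$$

The upper bound follows from $[e]_l\le2\|e\|_1$. For the lower bound, retain only the $j$-th coordinate during the times $m_j/2\le t<m_j$. These intervals are disjoint, and $(1-1/m_j)^t\ge1/4$ on them. As $(\sum f_l)^{1/2}$ is a seminorm, the triangle inequality now gives $c\|x\|^2\le f(x)\le C\|x\|^2$. Since $S$ is an isometry, $f-f\circ T=\sum_lg_l$, which is convex.

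If $\xi=(m_j^{-1/2}u_{l,j})_j$, then $g_l(x)=\|\xi\|^2_{\ell_q(\ell_2)}+l^{-2}\|\xi\|^2_{\ell_2(\ell_2)}$. Thus (9) and the parallelogram law give

$$\max\{l^{-2}g_l(h),\ g_l(h)-\varepsilon_lg_l(x)\}\le\Delta_{g_l}(x,h)\le4g_l(h).$$

Use the first lower bound for $l\le L$ and the second for $l>L$. Summing along orbits proves (10).

Finally, take $x=(0,\delta_0)$, for which $\sigma_l=\sum_{k\in I_l}\beta_{k-l}\phi_k$. Let $y_J$ have the component

$$(JR_l)^{-1/2}(1-1/m_{l,j})^{-(m_{l,j}-1)/2}\,\delta_{m_{l,j}-1}$$

in each block $(l,j)$ with $l\le J$, and zero components elsewhere. Then $\|y_J\|^2\le3$. Since $\hat\sigma_l(t)=0$ for $t<3n_l$, formula (11) gives $\langle T^tx,y_J\rangle=J^{-1/2}\sum_{l\le J}\hat\sigma_l(t)$ for all $t\ge0$. This is (8), and Lemma 3.4 applies. $\square$

## 5 A Strongly Convex Function

**5.1** The second example uses a cancellation instead. We add auxiliary coordinates to a Hilbert space and choose a seminorm in which they almost cancel certain prescribed vectors, although no vector of the original space becomes small. The idea is related to the existence of uncomplemented Hilbertian subspaces of $L^p$ for $p<2$ (cf. [2]).

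Let $H=\ell_2(\mathbb Z)$ and $Z_l=H\oplus H^{I_l}$. For $k\in I_l$, let $\iota_k:H\to H^{I_l}$ be the $k$-th inclusion, and let $U_k=U_{k,l}$ be the unitary operator of convolution with $\hat\gamma_{k\lambda_l}$. For $x=(\xi,\zeta)\in Z_l$ and $\alpha\in\ell_p(\mathbb Z)^{I_l}$, where $p=p_l$, put

$$\Theta(x,\alpha)=\Big\|\xi-\sum_kU_k\alpha_k\Big\|^2+\sum_k\|\zeta_k+\alpha_k\|^2+l^{-2}\sum_k\|\alpha_k\|_p^2.$$

In this section $g_l(x)=\inf_\alpha\Theta(x,\alpha)$. This is the square of a seminorm.

**Lemma.** *The following estimates hold:*

*(i) $g_l(x)\le\|x\|^2$ and $g_l(\xi,0)\ge\frac12\|\xi\|^2$;*

*(ii) $g_l(U_k\delta_n,-\iota_k\delta_n)\le l^{-2}$;*

*(iii) $g_l(h)\le\Delta_{g_l}(x,h)\le\min\{2\|h\|^2,\ 3g_l(h)+\varepsilon_lg_l(x)\}$.*

**Proof:** The choices $\alpha=0$ and $\alpha=\iota_k\delta_n$ give the first part of (i), and (ii). For $k\ne k'$, the operator $U_{k'}^*U_k$ is convolution with $\hat\gamma_{(k-k')\lambda}$. By Lemma 3.1, its norm from $\ell_1$ to $\ell_\infty$ is at most $\lambda^{-1/2}$. By the Riesz–Thorin theorem, its norm from $\ell_p$ to $\ell_{p/(p-1)}$ is at most $\lambda^{1/2-1/p}$. Expanding the square and using (5), one gets

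$$\Big\|\sum_kU_k\alpha_k\Big\|^2\le\sum_k\|\alpha_k\|^2+l^{-2}\sum_k\|\alpha_k\|_p^2.$$

Hence $\|\xi\|^2\le2\Theta((\xi,0),\alpha)$, which completes (i).

By (9), the sum $\Theta(x+h,\alpha+\alpha')+\Theta(x-h,\alpha-\alpha')$ lies between

$$2\Theta(x,\alpha)+\Theta(h,\alpha')\qquad\text{and}\qquad(2+\varepsilon_l)\Theta(x,\alpha)+3\Theta(h,\alpha').$$

For $\alpha'=0$ it equals $2\Theta(x,\alpha)+2\|h\|^2$. Its infimum over $\alpha,\alpha'$ is $g_l(x+h)+g_l(x-h)$, and (iii) follows. $\square$

**5.2** Consider the $H$-valued polynomial

$$d_l(z)=N_l^{-1/2}\sum_{n=0}^{N_l-1}z^{M_ln}\delta_n.$$

It takes values of norm one on the circle. Since $\hat\gamma_{k\lambda_l}$ is even,

$$\langle U_{k,l}d_l(z),d_l(z)\rangle=\theta_{k,l}(z). \tag{12}$$

By Lemma 5.1, the hypotheses of Lemma 3.3 hold for

$$|w|_l^2=\sum_ng_l(\hat w(n)),\qquad w_{k,l}=(U_{k,l}d_l,\,-\iota_kd_l).$$

**Proposition.** *There are an operator $T$ on a separable Hilbert space, not polynomially bounded, and the square $f$ of a norm, such that $c\|x\|^2\le f(x)\le C\|x\|^2$, the function $f-f\circ T$ is convex, and*

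$$f(h)\le\Delta_f(x,h)\le CLf(h)+\varepsilon_Lf(x) \tag{13}$$

*for all $x,h$ and all integers $L\ge1$.*

**Proof:** Let $E=\bigoplus_lH$ and $E'=\bigoplus_lH^{I_l}$, so that $E\oplus E'=\bigoplus_lZ_l$. Let $\Gamma_k$ and $\Gamma_k'$ be the polynomials with values in $E$ and $E'$ whose $l$-th components are

$$\beta_{k-l}\chi_{k,l}U_{k,l}d_l\qquad\text{and}\qquad\beta_{k-l}\chi_{k,l}\iota_kd_l$$

if $k\in I_l$, and zero otherwise. Both are supported in $[3n_k,5n_k]$ and have supremum norm at most $\sqrt b$. For different $k$, the $\Gamma_k'$ take values in mutually orthogonal subspaces.

On $X=\ell_2(E)\oplus\ell_2$ define

$$T(u,v)=(S^*u+Kv,\ Sv),\qquad (Kv)_i=\sum_kv_{n_k}\hat\Gamma_k(i+n_k+1),$$

and define $O:X\to E\oplus E'$ by

$$O(u,v)=\Big(u_0,\ -\sum_k\sum_n\hat\Gamma_k'(n)v_n\Big).$$

The operator $K$ is bounded by disjointness of supports, and $O$ by disjointness and orthogonality. By induction, the $i$-th coordinate of the first component of $T^t(u,v)$ is

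$$u_{i+t}+\sum_k\ \sum_{n\ge0,\ n_k-t<n\le n_k}\hat\Gamma_k(i+t+n)v_n. \tag{14}$$

For $i=0$ the restriction $n>n_k-t$ is redundant. Thus $OT^t(u,0)=(u_t,0)$, while $OT^t(0,v)$ is the $t$-th coefficient of $Y'+Y''$, where

$$Y'=\sum_k(\Gamma_k,-\Gamma_k')\,v_{[0,n_k]},\qquad Y''=\sum_k(0,-\Gamma_k')\,v_{(n_k,5n_k]}.$$

These sums are understood componentwise in $l$, and each component is a polynomial. By orthogonality, $\|Y''\|_2^2\le b\|v\|^2$. The component $Y_l'$ is the polynomial occurring in Lemma 3.3, so $\sum_l|Y_l'|_l^2\le C\|v\|^2$. Its summands have disjoint supports, so also $\|Y_l'\|_2^2\le2b\|v\|^2$. Consequently, for each fixed $l$,

$$\sum_{t\ge0}\|(OT^tx)_l\|^2\le C\|x\|^2. \tag{15}$$

Put

$$f_l(x)=\sum_{t\ge0}g_l((OT^tx)_l),\qquad f(x)=\|v\|^2+\sum_lf_l(x).$$

The estimates for $Y'$ and $Y''$ give $\sum_lf_l(0,v)\le C\|v\|^2$. Lemma 5.1(i) gives $\frac12\|u\|^2\le\sum_lf_l(u,0)\le\|u\|^2$. As in Proposition 4.3, it follows that $c\|x\|^2\le f(x)\le C\|x\|^2$. Moreover, $f(x)-f(Tx)=\sum_lg_l((Ox)_l)$ is convex.

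Lemma 5.1(iii) yields the lower bound in (13). With (15), it also yields

$$\Delta_{f_l}(x,h)\le\min\{C\|h\|^2,\ 3f_l(h)+\varepsilon_lf_l(x)\}.$$

Using the first bound for $l\le L$ and the second for $l>L$ completes (13).

Finally, let $x=(0,\delta_0)$ and $y_J=(u,0)$, where $u$ is the coefficient sequence of $u(z)=J^{-1/2}(d_1(z),\dots,d_J(z),0,\dots)$. Then $\|y_J\|=1$ and, by (14),

$$\langle T^tx,y_J\rangle=\sum_{k:\,n_k<t}\ \sum_i\langle\hat\Gamma_k(i+t),u_i\rangle.$$

The polynomial $\Gamma_k$ has nonzero components only at levels $l\le k$, where $d_l$ is supported in $[0,n_k]$. So the inner sum vanishes for every integer $t<2n_k$, and the restriction $n_k<t$ can be dropped. The left-hand side of (8) is therefore $\sum_k\langle\Gamma_k(z),u(z)\rangle$ on the circle. By (12) it equals the right-hand side, and Lemma 3.4 applies. $\square$

## 6 Sharpness of the Quadratic Bounds

**6.1** It remains to choose the sequence $(\varepsilon_l)$.

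**Theorem.** *Let $\eta:(0,2]\to(0,1]$ be nondecreasing, with $\lim_{s\to0}\eta(s)=0$. There are operators $T_1,T_2$ on $\ell_2$ and admissible functions $f_1,f_2$, each the square of an equivalent norm, such that:*

*(i) $T_i$ is $D_{f_i}$-nonexpansive;*

*(ii) $T_i$ is not polynomially bounded, and hence not similar to a contraction;*

*(iii) for distinct $x,y$ in the unit ball and $s=\|y-x\|$,*

$$c\,\eta(s)s^2\le D_{f_1}(y,x)\le Cs^2,\qquad cs^2\le D_{f_2}(y,x)\le Cs^2/\eta(s);$$

*(iv) $f_1'$ is Lipschitz and $f_2$ is strongly convex on the whole space.*

**Proof:** Increasing $\eta$ strengthens the statement, so we may assume that $\eta(s)\ge\sqrt{s/2}$. Choose $2=s_1>s_2>\cdots$, tending to zero, with $\eta(s_L)\le L^{-2}$. Put $\varepsilon_L=\kappa L^{-2}s_{L+1}^2$, where $\kappa\in(0,1)$ is a small absolute constant. Let $(T_1,f_1)$ and $(T_2,f_2)$ be the pairs $(T,f)$ given by Propositions 4.3 and 5.2. Then (ii) holds, and (i) follows from Proposition 2.1.

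By (3), (10) and (13), the bounds $D_{f_1}(y,x)\le Cs^2$ and $D_{f_2}(y,x)\ge cs^2$ hold for all $x,y$. They imply (iv). Now let $x,y$ lie in the unit ball, with $s_{L+1}<s\le s_L$. The same inequalities give

$$D_{f_1}(y,x)\ge cL^{-2}s^2-C\varepsilon_L\ge(c-C\kappa)L^{-2}s^2$$

and

$$D_{f_2}(y,x)\le C(Ls^2+\varepsilon_L)\le2CLs^2.$$

The constants do not depend on $(\varepsilon_l)$, so $\kappa$ can be chosen with $C\kappa\le c/2$. Since $\eta(s)\le L^{-2}$, this proves (iii).

By (iii) and homogeneity, both functions are totally convex on bounded sets. By (iii) and (3), $\Delta_{f_i}(x,h)\le C\|h\|^{3/2}$ whenever $\|x\|,\|h\|\le1/2$. Hence, again by homogeneity, $f_i$ is Fréchet differentiable and $f_i'$ is uniformly continuous on bounded sets. The conjugate $f_i^*$ is finite because $f_i\ge c\|\cdot\|^2$. It is Gâteaux differentiable because $f_i$ is strictly convex and the space is reflexive. Thus $f_i$ is admissible. $\square$

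**6.2** An operator similar to a contraction is $D_f$-nonexpansive for an admissible quadratic $f$. Together with Proposition 2.1 and Theorems 2.3 and 6.1, this gives the comparison announced in the Introduction.

**Corollary.** *Let $\mathcal B$ be the class of operators on $\ell_2$ which are $D_f$-nonexpansive for some admissible $f$. Then $\mathcal B$ properly contains the operators similar to contractions and is properly contained in the power bounded operators. It neither contains, nor is contained in, the class of polynomially bounded operators.*
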